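# On the Limits of Chains and Doubly Nonnegative Bounds in Sparse Design under Low Demand Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Gao and Teo (2018) design sparse operations using a worst-case model with known demand means and covariances, computed through a doubly nonnegative (DNN) relaxation. In their balanced and symmetric experiments, the method returns $k$-chains. We determine how far these structures can be improved, and whether the relaxation can recognize the improvement. Our setting has $n$ plants of unit capacity and $n$ uncorrelated demands with unit mean and standard deviation $v$, where $v\to0$ and $n\ge v^{-2}$.

The smallest worst-case expected lost sales per product attainable with $2n$ arcs is asymptotic to $v^2\ln^2(1/v)/(2\pi^2)$. This is one quarter of the loss of the long chain, and it matches the 5-chain. We also find the sharp asymptotics for every budget of $(2+o(1))n$ arcs.

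The DNN relaxation misses this improvement. It values the long chain at $(3+o(1))(v/4)^{4/3}$. Every $2n$-arc design that minimizes it, even to within a constant factor, loses $\Theta(v^{3/2})$ under independent two-point demand. When $n=\lceil v^{-2}\rceil$, such a design has a worst-case loss $\Theta(n^{1/4}/\ln^2 n)$ times that of the long chain. Adding triangle inequalities makes the minimizers asymptotically optimal in this regime.

*Key words:* Process Flexibility, Distributionally Robust Optimization, Long Chain, Doubly Nonnegative Relaxation, Lower Bounds

## 1. Introduction

A manager with a small budget for flexibility must decide whether to spread it evenly or to concentrate it. The long chain of Jordan and Graves (1995) is the standard case for spreading it: each plant makes two products, each product is made at two plants, and the links form one cycle. A manager who doubts this rule can turn to an optimization model. If the model is too hard to solve exactly, the choice is then made by whichever approximation is used.

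Consider a concrete alternative to the long chain. Take a few products out of the chain and give each its own dedicated plant. Each such move frees one arc, and the freed arcs can connect distant parts of the remaining chain. The dedicated products lose all pooling, while every other product gains a shorter route to spare capacity. To choose the right number of dedicated products, a model must correctly price the risk carried by a long stretch of chain.

Yan, Gao and Teo (2018) offer a general method for decisions of this kind. They measure a structure by its worst-case expected performance over all nonnegative demand distributions with given first and second moments. They express this quantity as a completely positive program and replace that program by its DNN relaxation. Dual prices then guide the deletion of arcs, and objective values rank competing structures. In balanced and symmetric systems with up to 27 products, the method recovers the $k$-chains.

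Two questions arise. How much better than a chain can a structure be in this model? Would a more thorough search, guided by the same relaxation, find the better structure?

We answer both for large balanced and symmetric systems with uncorrelated demands and a small coefficient of variation $v$. Table 1 summarizes the answers.

**Table 1. Lost sales per product with at most $2n$ arcs ($v\to0$, $n\ge v^{-2}$)**

| Structure | Exact worst-case loss | DNN value |
|---|---|---|
| Long chain | $\sim\frac{2}{\pi^2}v^2\ln^2(1/v)$ | $\sim3(v/4)^{4/3}$ |
| Any minimizer of the exact loss | $\sim\frac{1}{2\pi^2}v^2\ln^2(1/v)$ | $\ge(3-o(1))(v/4)^{4/3}$ |
| Any minimizer of the DNN value | $\Theta(v^{3/2})$ | $\Theta(v^{3/2})$ |

We make three contributions in this regime. First, we prove a lower bound for all designs with $(2+o(1))n$ arcs and attain it, including the leading constant. With $2n$ arcs, the long chain can be improved by an asymptotic factor of four and no more.

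Second, we show that an exact search over the DNN objective gives structures that are polynomially worse than the long chain. Moreover, any $2n$-arc design that the relaxation prefers to the long chain by a fixed percentage is actually worse by an unbounded factor.

Third, we show that triangle inequalities remove this defect.

The results are asymptotic, and some converge only at a logarithmic rate. They do not contradict the experiments of Yan et al., which use small systems and $v=0.4$. They concern the relaxation and the structures reported in that paper. We do not determine the output of its arc-deletion heuristic on large systems.

Section 2 discusses related work. Section 3 presents the model and the two structural tools we need. Section 4 gives the main results, and Section 5 concludes. The proofs are in Appendix A. Appendix B relates our notation to the conic program of Yan et al.

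## 2. Literature Review

**(1) Process Flexibility**

Chou et al. (2010) analyzed large long chains under independent demand through a random walk. Wang and Zhang (2015) gave a mean–variance bound for $k$-chains, and Bidkhori et al. (2016) gave bounds based on partial expectations. These bounds also assume independence, whereas the model of Yan et al. fixes only the covariances.

Simchi-Levi and Wei (2012) proved that, under exchangeable demand, the long chain is best among designs in which every node has degree two. Désir et al. (2016) established its optimality among connected designs with $2n$ arcs, and showed by example that a disconnected design can do better. Their example is the closest precedent for our construction, which is also disconnected. We determine the size of the largest possible improvement in the covariance model.

Expanders were used in flexibility design by Chou et al. (2011) and Chen et al. (2015). Recently, Li et al. (2026) showed that random regular graphs attain the sharp degree threshold for bounded, possibly correlated, demand. Their degree grows as the target loss decreases. We keep the average degree near two, and our optimal designs are irregular. Adding random chords to a cycle is a classical device (Bollobás and Chung 1988).

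**(2) Conic Programming Approach**

The formulation of Yan et al. builds on Burer (2009) and Natarajan et al. (2011). Natarajan and Teo (2017) describe moment bounds through the second moments of a random feasible solution. They also tighten the resulting relaxations with inequalities for the Boolean quadric polytope (Padberg 1989). Our hard distribution adopts their viewpoint of choosing the random solution first, and our strengthened relaxation follows their proposal. Padmanabhan et al. (2021) identify tractable cases when only some correlations are known.

Cycles are standard bad examples for spectral relaxations of cut problems, and triangle inequalities are a standard remedy (see Arora et al. 2009). Here a bad solution must also satisfy the arc equations and entrywise nonnegativity. To obtain a result about design, we must moreover construct such a solution on every efficient structure with $2n$ arcs. We know of no earlier bound on the error made by choosing a flexibility structure through the DNN relaxation.

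**(3) Sums of Uncorrelated Variables**

The squared logarithm in our results has the same origin as in the maximal inequality of Rademacher (1922) and Menshov (1923); see Chobanyan et al. (2006). The coefficient $(\ln\ell)/\pi$ is familiar from triangular truncation of matrices (Mathias 1993). Lemmas 1 and 2 adapt this classical phenomenon to our problem, and we prove both in full.

## 3. A Distributionally Robust Model of Lost Sales

There are $n$ plants, indexed by $i$, and $n$ products, indexed by $j$. Each plant has capacity one. A design $\mathcal G$ is a bipartite graph between plants and products. For a set $S$ of products, let $N(S)$ be the set of adjacent plants. By the max-flow min-cut theorem, lost sales under demand $d\ge0$ equal

$$L_{\mathcal G}(d)=\max_S\Big\{\sum_{j\in S}d_j-|N(S)|\Big\}.\tag{1}$$

Let $0<v\le1/4$. Let $\mathcal P$ be the set of distributions on $\mathbb R^n_+$ with mean $\mathbf 1$ and covariance $v^2I$. The worst-case loss per product is

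$$W(\mathcal G)=\frac1n\sup_{P\in\mathcal P}\mathbf E_P[L_{\mathcal G}(d)].$$

Write $U(\mathcal G)$ for the expected loss per product when the demands are independent and equal to $1\pm v$ with equal probability. In the $k$-chain $\mathcal C_k$, plant $i_t$ serves products $j_t,\dots,j_{t+k-1}$, with indices modulo $n$. The long chain is $\mathcal C_2$.

We allow at most $(2+\varepsilon)n$ arcs, where $\varepsilon$ may have either sign, and write $\varepsilon^\pm=\max\{\pm\varepsilon,0\}$. All asymptotic statements hold along every sequence of instances satisfying the following assumption.

**A1.** $v\to0$, $\ n\ge v^{-2}$, and $\varepsilon\to0$.

The notation $a\sim b$ means $a/b\to1$. Full flexibility loses at most $v/(2\sqrt n)\le v^2/2$ per product. This is of lower order than every loss in Section 4, so subtracting it would change none of our conclusions.

### 3.1. Two Semidefinite Relaxations

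We write the DNN relaxation in terms of vectors. A *configuration* consists of orthonormal vectors $e$ and $(g_j)$, together with a vector $x_u$ for every plant or product $u$, such that:

- **(C1)** $\|x_u\|^2=\langle e,x_u\rangle=:p_u$ for every node $u$.
- **(C2)** $\langle x_j,e-x_i\rangle=0$ for every arc $(i,j)$.
- **(C3)** All the vectors $e$, $e+vg_j$, $x_u$ and $e-x_u$ have pairwise nonnegative inner products.

Its value is

$$V=v\sum_j\langle g_j,x_j\rangle-B,\qquad B=\sum_ip_i-\sum_jp_j.\tag{2}$$

Let $R(\mathcal G)$ be the maximum of $V/n$. Appendix B verifies that this is the DNN relaxation of Yan et al. Conditions (C1) and (C2) imply

$$\|x_u-e/2\|=\tfrac12,\qquad \|x_i-x_j\|^2=p_i-p_j\quad\text{for every arc }(i,j).\tag{3}$$

Let $T(\mathcal G)$ be the maximum of $V/n$ when we also require

$$\|x_u-x_{u''}\|^2\le\|x_u-x_{u'}\|^2+\|x_{u'}-x_{u''}\|^2\quad\text{for all nodes }u,u',u''.\tag{4}$$

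These are $O(n^3)$ linear constraints on the Gram matrix.

**Proposition 1.** *Every design satisfies $U(\mathcal G)\le W(\mathcal G)\le T(\mathcal G)\le R(\mathcal G)$.*

We denote the minima of $W$, $T$ and $R$ over designs with at most $(2+\varepsilon)n$ arcs by $W^*(\varepsilon)$, $T^*(\varepsilon)$ and $R^*(\varepsilon)$.

### 3.2. The Local Structure of Efficient Designs

An *$\ell$-strand* is a path $j_0,i_1,j_1,\dots,i_\ell,j_\ell$ of distinct nodes, each of which has degree two in the design. An efficient design with about $2n$ arcs must consist mostly of long strands.

**Proposition 2.** *Let $\mathcal G$ have at most $(2+\varepsilon)n$ arcs, and let $\ell\ge2$ be an integer. Then $\mathcal G$ contains $s$ node-disjoint $\ell$-strands, where*

$$\frac{s\ell}{n}\ge1-4\ell\varepsilon^+-\frac{24\,\ell\,U(\mathcal G)}{v}-\frac2\ell.\tag{5}$$

This reduces a lower bound for all designs to a construction on a single strand.

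### 3.3. The Braced Chain

Friedman (2008) proved that the second largest adjacency eigenvalue of a random 4-regular graph on $r$ vertices is at most $2\sqrt3+o(1)$, with probability tending to one. Since $4-2\sqrt3>1/2$, for every sufficiently large $r$ there is a 4-regular graph $F_r$ on $r$ vertices such that

$$\sum_a\|z_a-\bar z\|^2\le2\sum_{\{a,b\}\in F_r}\|z_a-z_b\|^2\tag{6}$$

for all vectors $z_1,\dots,z_r$ with average $\bar z$.

For such an $r$, and for $\ell\ge2$ with $r\ell\le n$, construct the *braced chain* $\mathcal G_{\ell,r}$ as follows.

1. Form a long chain on $r\ell$ products and plants, and divide it into $r$ blocks of $\ell$ consecutive indices.
2. Let $i(a)$ and $j(a)$ be the first plant and first product of block $a$. For every edge $\{a,b\}$ of $F_r$, add the arcs $(i(a),j(b))$ and $(i(b),j(a))$.
3. Match the remaining plants and products in dedicated pairs.

This design has $n+r(\ell+4)$ arcs.

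**Proposition 3.** *Each of $R(\mathcal G_{\ell,r})$ and $T(\mathcal G_{\ell,r})$ is at most*

$$\frac v2\Big(1-\frac{r\ell}{n}\Big)+\frac{v}{2\sqrt n}+\frac{v^2}{2}(\rho+3)^2,\tag{7}$$

*where $\rho=\sqrt{2\ell}$ for $R$, and $\rho=(\ln\ell)/\pi+2$ for $T$.*

## 4. Limits of Sparse Design

### 4.1. The Exact Model

**Theorem 1.** *Under A1, the following hold.*

*(i) For every fixed $k\ge2$,*

$$W(\mathcal C_k)\sim\frac{2}{\pi^2(k-1)}\,v^2\ln^2\frac1v.$$

*(ii) The optimal loss satisfies*

$$W^*(\varepsilon)\sim\frac{\varepsilon^-v}{2}+\frac{v^2}{2\pi^2}\ln^2\frac{1}{\max\{v,\varepsilon\}},\tag{8}$$

*and a braced chain attains this value asymptotically. In particular,*

$$W^*(0)\sim\tfrac14W(\mathcal C_2)\sim W(\mathcal C_5).$$

Thus, for small $v$, a design with $2n$ arcs outperforms the 2-chain, the 3-chain and the 4-chain.

The factor four has a simple explanation. Uncorrelated demand can impose a loss of about $v^2\ln^2\ell/(2\pi^2)$ per product on an $\ell$-strand. On the long chain, this effect continues up to lengths near $v^{-2}$. Breaking the chain into strands of length $\ell$ requires dedicated pairs, which cost order $v/\ell$ per product. Strands can therefore be shortened to length about $v^{-1}$, but not much further. This halves the logarithm.

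Formula (8) also describes the transition around $2n$ arcs. Removing $nv\ln^2(1/v)/\pi^2$ arcs from the budget doubles the optimal loss. Adding $nv^\beta$ arcs, for fixed $0<\beta<1$, multiplies it by $\beta^2$. Yan et al. observed a similar asymmetry numerically in their unbalanced examples.

**Remark.** The lower bounds do not rely on heavy tails. In the distributions we construct, every demand is uniformly within $o(1)$ of its mean.

### 4.2. The Doubly Nonnegative Relaxation

We first determine the values reported by the relaxation.

**Theorem 2.** *Under A1,*

$$R(\mathcal C_2)\sim3\Big(\frac v4\Big)^{4/3},\qquad R^*(\varepsilon)=\Theta\Big(\varepsilon^-v+\frac{v^2}{\max\{\sqrt v,\varepsilon\}}\Big).$$

For $n=\lceil v^{-2}\rceil$, the relaxation overstates the loss of the long chain by a factor of $\Theta(n^{1/3}/\ln^2n)$. An inaccurate bound could still rank structures well. The next theorem shows that this one does not.

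**Theorem 3.** *Assume A1, and let $\mathcal G$ have at most $2n$ arcs.*

*(i) If $R(\mathcal G)=O(R^*(0))$, then $U(\mathcal G)$ and $W(\mathcal G)$ are both $\Theta(v^{3/2})$. Consequently,*

$$\frac{U(\mathcal G)}{W(\mathcal C_2)}=\Theta\Big(\frac{v^{-1/2}}{\ln^2(1/v)}\Big).$$

*(ii) If $R(\mathcal G)\le(1-\gamma)R(\mathcal C_2)$ for a fixed $\gamma>0$, then $U(\mathcal G)=\Omega(v^{5/3})$. Consequently, $U(\mathcal G)/W(\mathcal C_2)\to\infty$.*

Both ratios compare $\mathcal G$ under independent demand with the long chain under its worst distribution. The poor choice therefore cannot be attributed to the conservatism of the robust model.

The cause is that configurations can vary smoothly along a strand, while actual cuts must jump. For $\ell\le v^{-2/3}$, the relaxation charges an $\ell$-strand order $v^2\ell$ per product in place of $v^2\ln^2\ell$. Within the family of braced chains, it accordingly dedicates a fraction of order $\sqrt v$ of the products. A fraction of order $v$ would suffice.

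### 4.3. Adding Triangle Inequalities

**Theorem 4.** *Under A1, $T(\mathcal C_2)\sim W(\mathcal C_2)$ and $T^*(\varepsilon)\sim W^*(\varepsilon)$. Every design $\mathcal G$ with at most $(2+\varepsilon)n$ arcs and $T(\mathcal G)\sim T^*(\varepsilon)$ satisfies $W(\mathcal G)\sim W^*(\varepsilon)$.*

A semidefinite program of polynomial size thus provides an asymptotically correct design objective in this regime.

## 5. Concluding Remark

For large balanced and symmetric systems with uncorrelated demand of low variability, we have found the best performance attainable with about $2n$ arcs. The long chain is a factor of four from this limit. Minimizing the DNN bound widens the gap to a polynomial factor, whereas minimizing the bound with triangle inequalities closes it.

Several questions remain. We do not know the largest $v$ at which the long chain ceases to be optimal, or whether $T$ approximates $W$ well for general covariances. It would also be useful to learn whether dual prices from the strengthened relaxation lead an arc-deletion rule to an asymptotically optimal structure.

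## Appendix A: Proofs

**Proof of Proposition 1.** The first and last inequalities follow from the definitions. For the middle one, fix $P\in\mathcal P$ and let $S$ be a maximizer in (1). In $L^2(P)$, set

$$e=1,\qquad g_j=(d_j-1)/v,\qquad x_j=\mathbb 1\{j\in S\},\qquad x_i=\mathbb 1\{i\in N(S)\}.$$

These vectors satisfy (C1)–(C3) and (4), and their value is $\mathbf E_P[L_{\mathcal G}(d)]$. Q.E.D.

**Proof of Proposition 2.** Put $\lambda=U(\mathcal G)/v$, and let the demands be independent and equal to $1\pm v$. We first bound three exceptional sets.

*Products of degree at most one.* In (1), take $S$ to consist of those with demand $1+v$. Each product of degree at most one contributes at least $v/2$ in expectation, so there are at most $2\lambda n$ of them.

*Plants of degree at most one.* Expected idle capacity equals expected lost sales. An isolated plant is always idle. If $b\ge1$ plants have $j$ as their only neighbor, their idle capacity is at least $b-1+v\ge bv$ when $d_j=1-v$. Hence there are at most $2\lambda n$ plants of degree at most one.

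*Short cycle components.* A sum $X$ of $b$ independent signs satisfies

$$\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}\ge\sqrt{b/3}.$$

A cycle component with $b<\ell^2$ products therefore loses at least $(v/2)\sqrt{b/3}\ge vb/(4\ell)$. Such components contain at most $4\ell\lambda n$ products in total.

On either side of the graph, $\sum_u(\deg u-2)\le\varepsilon n$. Nodes of degree at most one contribute at least $-4\lambda n$ to this sum. Thus, on either side,

$$\sum_{\deg u\ge3}(\deg u-2)\le(\varepsilon^++4\lambda)n.$$

It follows that each side has at most $(\varepsilon^++6\lambda)n$ nodes of degree different from two, with total degree at most $(3\varepsilon^++14\lambda)n$.

Delete these nodes. What remains consists of paths and of cycle components of $\mathcal G$. Each path has exactly two arcs to deleted nodes, so there are at most $(3\varepsilon^++14\lambda)n$ paths. There are at most $n/\ell^2$ cycles with at least $\ell^2$ products.

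Cut each path and each of these long cycles into disjoint $\ell$-strands, leaving at most $\ell$ of its products uncovered. The fraction of all products left uncovered is at most

$$(\varepsilon^++6\lambda)+4\ell\lambda+\ell(3\varepsilon^++14\lambda)+\frac1\ell\le4\ell\varepsilon^++24\ell\lambda+\frac1\ell.$$

The strands cover $s(\ell+1)$ products, and $s\le n/\ell$. This gives (5). Q.E.D.

The upper bounds rest on the following lemma.

**Lemma 1.** *Let $g_1,\dots,g_\ell$ be orthonormal, let $y_1,\dots,y_\ell$ be vectors, and let $\delta_1,\dots,\delta_{\ell-1}\ge0$ have sum $\delta$. Then*

$$\sum_{t=1}^\ell\langle g_t,y_t-y_1\rangle\le\rho\sqrt{\ell\delta}$$

*in each of the following cases:*

*(a) $\rho=\sqrt{2\ell}$, and $\|y_{t+1}-y_t\|^2\le2\delta_t$ for all $t$.*

*(b) $\rho=(\ln\ell)/\pi+2$, and $\|y_{t'}-y_t\|^2\le\delta_t+\dots+\delta_{t'-1}$ for all $t<t'$.*

*Proof.* In case (a), the sum equals

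$$\sum_{t<\ell}\Big\langle\sum_{t'>t}g_{t'},\,y_{t+1}-y_t\Big\rangle\le\sqrt\ell\sum_{t<\ell}\sqrt{2\delta_t}\le\ell\sqrt{2\delta}.$$

In case (b), put $m=2\ell$. Extend both sequences to $\mathbb Z_m$ by $y_{1-t}=y_t$ and $g_{1-t}=g_t$. Give the successive edges of this cycle the lengths

$$\delta_1,\dots,\delta_{\ell-1},0,\delta_{\ell-1},\dots,\delta_1,0.$$

The squared distance $\|y_{t+b}-y_t\|^2$ is at most the total length of the $b$ intervening edges. Summing over $t$ gives

$$Q_b:=\sum_{t\in\mathbb Z_m}\|y_{t+b}-y_t\|^2\le2b\delta,\qquad Q_{m-b}=Q_b.$$

Let $\omega=\exp(2\pi\sqrt{-1}/m)$ and $\hat y_h=m^{-1/2}\sum_t\omega^{-ht}y_t$. Define $\hat g_h$ in the same way. Parseval's identity gives $Q_b=4\sum_h\sin^2(\pi hb/m)\|\hat y_h\|^2$. Applied to the indicator of $h$ consecutive residues, it also gives

$$\sum_{b=1}^{m-1}\frac{\sin^2(\pi hb/m)}{\sin^2(\pi b/m)}=h(m-h).$$

Write $H=\sum_{b=1}^m1/b$. Since $\sin^{-2}x\le x^{-2}+1$ on $(0,\pi/2]$,

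$$\sum_{h=1}^{m-1}h(m-h)\|\hat y_h\|^2=\frac14\sum_{b=1}^{m-1}\frac{Q_b}{\sin^2(\pi b/m)}\le\delta\sum_{b=1}^{\ell}\Big(\frac{m^2}{\pi^2b}+b\Big)\le\delta m^2\Big(\frac H{\pi^2}+\frac14\Big).$$

Also, $\sum_{h=1}^{m-1}1/(h(m-h))\le2H/m$ and $H\le1+\ln(2\ell)$. By Cauchy–Schwarz,

$$\sum_{h=1}^{m-1}\|\hat y_h\|\le2\sqrt{\ell\delta}\Big(\frac H\pi+\frac\pi8\Big)\le2\sqrt{\ell\delta}\Big(\frac{\ln\ell}{\pi}+1\Big).$$

Next, $\|\hat g_h\|^2=1+m^{-1}\sum_t\omega^{h(2t-1)}$. This equals $0$ for $h=\ell$, and $1$ for every other nonzero $h$. If $\bar y$ is the average of the $y_t$, then

$$2\sum_{t=1}^\ell\langle g_t,y_t-\bar y\rangle=\sum_{h=1}^{m-1}\langle\hat g_h,\hat y_h\rangle\le2\sqrt{\ell\delta}\Big(\frac{\ln\ell}{\pi}+1\Big).$$

Finally, $\|\bar y-y_1\|\le\sqrt\delta$ and $\|\sum_{t=1}^\ell g_t\|=\sqrt\ell$. Replacing $\bar y$ by $y_1$ therefore increases the sum over $t$ by at most $\sqrt{\ell\delta}$. Q.E.D.

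**Proof of Proposition 3.** Fix a configuration. Its value (2) is a sum over components. By (3), a dedicated pair contributes

$$v\langle g_j,x_j-e/2\rangle-(p_i-p_j)\le v/2.$$

On the large component, write $g_t=g_{j_t}$ and put

$$y_t=x_{j_t}-e/2,\qquad\delta_t=\|x_{j_t}-x_{i_t}\|^2+\|x_{i_t}-x_{j_{t+1}}\|^2.\tag{9}$$

Let $B=\sum_t(p_{i_t}-p_{j_t})$ now refer to this component only. By (3), each term of $B$ is nonnegative, and $\sum_t\delta_t=2B$. Hypothesis (a) of Lemma 1 holds on every block. Under (4), so does hypothesis (b).

Let $z_a=x_{j(a)}-e/2$. For each ordered pair $(a,b)$ of adjacent vertices of $F_r$, plant $i(a)$ serves both $j(a)$ and $j(b)$. Hence

$$\|z_a-z_b\|^2\le2(p_{i(a)}-p_{j(a)})+2(p_{i(a)}-p_{j(b)}).$$

By regularity, the right sides sum to $16\sum_a(p_{i(a)}-p_{j(a)})\le16B$. Each edge is counted twice, so (6) gives $\sum_a\|z_a-\bar z\|^2\le16B$.

On block $a$, write $y_t=(y_t-z_a)+(z_a-\bar z)+\bar z$. Lemma 1, Cauchy–Schwarz and $\|\bar z\|\le1/2$ yield

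$$\sum_t\langle g_t,y_t\rangle\le\rho\sqrt{2r\ell B}+4\sqrt{r\ell B}+\tfrac12\sqrt{r\ell}\le(\rho+3)\sqrt{2nB}+\tfrac12\sqrt n.$$

Multiply by $v$, subtract $B$, and use $c\sqrt B-B\le c^2/4$. The component contributes at most $nv^2(\rho+3)^2/2+v\sqrt n/2$. Adding the dedicated pairs proves (7). Q.E.D.

To prove Theorem 1, we need a demand distribution that is hard for a strand.

**Lemma 2.** *Let $a>0$ and $\ell\ge2$. Put $A=\pi a/\ln\ell$ and $q=\ell v^2/(2A^2)$, and suppose that $A\le1/3$ and $q\le1$. There are a random vector $d\in\mathbb R^\ell_+$, with mean $\mathbf 1$ and covariance $v^2I$, and a random interval $S\subseteq\{1,\dots,\ell\}$, possibly empty, such that*

$$\mathbf E\Big[\sum_{j\in S}(d_j-1)-a\mathbb 1\{S\ne\emptyset\}\Big]\ge\Big(1-\frac{\sqrt2\,\pi}{\ln\ell}\Big)\frac{\ell v^2\ln^2\ell}{2\pi^2a}.$$

*Moreover, $|d_j-1|\le\sqrt2A+2v$ for all $j$.*

*Proof.* Define the $(\ell+1)\times\ell$ matrix $D$ by $(Dx)_t=x_{t+1}-x_t$ for $0\le t\le\ell$, where $x_0=x_{\ell+1}=0$. The matrix $\Lambda=D^\top D$ has eigenvalues $4\sin^2(\pi h/(2\ell+2))$, for $h=1,\dots,\ell$. Therefore

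$$\operatorname{tr}\Lambda^{-1/2}\ge\sum_{h=1}^\ell\frac{\ell+1}{\pi h}\ge\frac{\ell\ln\ell}{\pi}.$$

As $\chi$ ranges over the indicators of the $\ell(\ell+1)/2$ nonempty intervals, $D\chi$ ranges over the differences of two distinct coordinate vectors, with each pair occurring once. Thus

$$\sum_\chi(D\chi)(D\chi)^\top=(\ell+1)I-\mathbf 1\mathbf 1^\top.$$

Multiply by $D^\top$ on the left and $D$ on the right. Since $D^\top\mathbf 1=0$, we obtain $\sum_\chi\chi\chi^\top=(\ell+1)\Lambda^{-1}$.

With probability $q$, choose $S$ uniformly among the nonempty intervals. Otherwise let $S=\emptyset$. Let $\chi$ be its indicator, and set $\xi=A\Lambda^{1/2}\chi$. Then $\mathbf E[\chi\chi^\top]=(2q/\ell)\Lambda^{-1}$, and so

$$\mathbf E[\xi\xi^\top]=v^2I,\qquad\|\xi\|=A\|D\chi\|\le\sqrt2A,\qquad\mathbf E[\xi^\top\chi]=\frac{2qA}{\ell}\operatorname{tr}\Lambda^{-1/2}\ge2qa.$$

Let $\mu=\mathbf E\xi$. Since $\mu\mu^\top\preceq v^2I$, we have $\|\mu\|\le v$. Take an independent uniform sign $\sigma$ and define

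$$d=\mathbf 1+\xi-\mu+\sigma\mu.$$

This vector has mean $\mathbf 1$ and covariance $v^2I$. It satisfies $|d_j-1|\le\sqrt2A+2v<1$, so it is nonnegative. Finally,

$$|\mu^\top\mathbf E\chi|\le qv\sqrt\ell=qA\sqrt{2q}\le\sqrt2\,qA.$$

The expectation in the statement is therefore at least $2qa-\sqrt2qA-qa$, which is the claimed bound. Q.E.D.

**Proof of Theorem 1.** For disjoint sets of products $S_1,S_2,\dots$, equation (1) implies

$$L_{\mathcal G}(d)\ge\sum_b\Big(\sum_{j\in S_b}d_j-|N(S_b)|\Big).\tag{10}$$

For both lower bounds, we place independent copies of the distribution in Lemma 2 on disjoint blocks of products. All other products receive independent demands $1\pm v$. The resulting distribution belongs to $\mathcal P$.

*(1) Lower bound in (i).* Take $a=k-1$ and $\ell=\lfloor v^{-2}/\ln^3(1/v)\rfloor$. Then $A\to0$, $q\to0$, $\ell/n\to0$ and $\ln\ell\sim2\ln(1/v)$. Use $\lfloor n/\ell\rfloor$ blocks of consecutive products. A nonempty interval $S$ has at most $|S|+a$ neighbors, so Lemma 2 and (10) give the lower bound.

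*(2) Upper bound in (i).* Fix $P\in\mathcal P$. Since $d\ge0$, we may choose the maximizer $S$ in (1) to contain every product whose neighbors all lie in $N(S)$. If $S$ is neither empty nor full, it then consists of $c$ cyclic intervals separated by gaps of at least $k$ products, and $|N(S)|-|S|=ac$. In the two other cases, the same equation holds with $c=0$.

Use the configuration from Proposition 1, with $y_t=x_{j_t}-e/2$ and $\delta_t=\|y_{t+1}-y_t\|^2$. Then $\sum_t\delta_t=2\mathbf E[c]=2B/a$, and hypothesis (b) of Lemma 1 holds.

Partition the products into consecutive blocks with lengths between $\ell=\lfloor v^{-2}\rfloor$ and $2\ell$. On a block of length $\ell'$ with first vector $y$, we have $\langle\sum_tg_t,y\rangle\le\sqrt{\ell'}/2\le\ell'/(2\sqrt\ell)$. With $\rho=\ln(2\ell)/\pi+2$, Lemma 1 and Cauchy–Schwarz give

$$V\le v\rho\sqrt{2nB/a}-B+\frac{vn}{2\sqrt\ell}\le\frac{nv^2\rho^2}{2a}+O(nv^2).\tag{11}$$

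Since $\rho\sim(2/\pi)\ln(1/v)$, part (i) follows.

*(3) Lower bound in (ii).* Let $\mathcal G$ have at most $(2+\varepsilon)n$ arcs. Put $\theta=\max\{v,\varepsilon\}$ and $\ell=\lfloor1/(\theta\ln^4(1/\theta))\rfloor$. Then $\ell\le1/v$ and $\ln\ell\sim\ln(1/\theta)$. Thus Lemma 2 eventually applies with $a=1$. Use it on the products $j_1,\dots,j_\ell$ of each of the $s$ strands from Proposition 2. An interval $S$ of these products has at most $|S|+1$ neighbors.

Let $n_0$ and $n_1$ count the products of degree zero and one. These products lie outside the strands, and counting arcs gives $2n_0+n_1\ge\varepsilon^-n$. Include in (10) all products of degree zero, and all products of degree one with demand $1+v$. Their expected contribution is at least $n_0+vn_1/2\ge\varepsilon^-nv/2$. Hence

$$W(\mathcal G)\ge\frac{\varepsilon^-v}{2}+(1-o(1))\frac{s\ell}{n}\cdot\frac{v^2\ln^2(1/\theta)}{2\pi^2}.\tag{12}$$

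If $U(\mathcal G)\le v\theta\ln^3(1/\theta)$, then (5) gives $s\ell/n\ge1-o(1)$, and (12) is the required bound. Otherwise $W(\mathcal G)>v^2\ln^3(1/\theta)$, so the second term of (8) is $o(W(\mathcal G))$. The first term is at most $W(\mathcal G)$ by (12). The required bound follows in this case too.

*(4) Upper bound in (ii).* For any $\theta\ge\max\{v,\varepsilon\}$ with $\theta\to0$, set

$$\ell=\Big\lceil\frac4\theta\Big\rceil,\qquad r=\Big\lfloor n\min\Big\{\frac1\ell,\frac{1+\varepsilon}{\ell+4}\Big\}\Big\rfloor.\tag{13}$$

Then $\ell/n\le5v$ and $r\to\infty$. The design $\mathcal G_{\ell,r}$ has at most $(2+\varepsilon)n$ arcs, and

$$1-\frac{r\ell}{n}\le\frac\ell n+\max\Big\{0,\frac{4-\varepsilon\ell}{\ell+4}\Big\}\le5v+\theta-\varepsilon.\tag{14}$$

Take $\theta=\max\{v,\varepsilon\}$, so that $\theta-\varepsilon\le v+\varepsilon^-$. Propositions 1 and 3 give

$$W(\mathcal G_{\ell,r})\le T(\mathcal G_{\ell,r})\le\frac{\varepsilon^-v}{2}+\frac{v^2}{2}\Big(\frac{\ln\ell}{\pi}+5\Big)^2+O(v^2).\tag{15}$$

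The right side is asymptotic to the expression in (8). Q.E.D.

Theorems 2 and 3 require configurations of large value. The next lemma constructs one from any collection of disjoint strands, whatever the rest of the design may be.

**Lemma 3.** *Suppose that $\mathcal G$ has $s$ node-disjoint $\ell$-strands, with $\ell\ge2$. Let $\phi$ be a nonnegative, even, Lipschitz function on the circle $\mathbb R/\ell\mathbb Z$ that is nonincreasing on $[0,\ell/2]$. Suppose that $\int\phi^2=1$ and $\kappa:=\frac18\int(\phi')^2\le\frac14$. Then*

$$R(\mathcal G)\ge\frac{s\ell}{n}\left[\frac v2\Big(\int_{-1/2}^{1/2}\phi-\frac1\ell\int\phi\Big)-\frac{\kappa}{2(1-\kappa)}\right].\tag{16}$$

*Integrals without limits are over the whole circle.*

*Proof.* Let $\phi_t=\phi(\cdot-t)$ and $K(t)=\langle\phi_0,\phi_t\rangle\in[0,1]$. The function $K$ is even and nonincreasing on $[0,\ell/2]$. To see this, write $\phi$ as an integral of indicators of centered circular intervals. The overlap of two such intervals does not increase as their centers move apart.

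Put $c=K(1/2)$. Since $\|\phi_0-\phi_{1/2}\|\le\|\phi'\|/2$, we have $c\ge1-\kappa$. Define $\eta=(1-c^2)/(1+c^2)$. Then

$$c\sqrt{1-\eta^2}=1-\eta,\qquad0\le\eta\le\frac{1-c}{c}\le\frac{\kappa}{1-\kappa}\le\frac13.\tag{17}$$

*Construction.* Take orthonormal vectors $e$ and $f$. For each strand, take a separate copy of $L^2(\mathbb R/\ell\mathbb Z)$, orthogonal to $e$, to $f$, and to the other copies.

Give product $j_t$ of the strand position $t$, and plant $i_t$ position $t-1/2$. For a node $u$ at position $t$, define the unit vector

$$y_u=K(t)f+\big(\phi_t-K(t)\phi_0\big),$$

where the second term lies in the strand's copy. Both end products of a strand receive the vector $f$. Give every node outside the strands position $0$ and $y_u=f$.

For $t=1,\dots,\ell$, let $g_{j_t}$ be the indicator of $[t-1/2,t+1/2]$ in the strand's copy. For all remaining products, choose new orthonormal vectors $g_j$ orthogonal to everything else. Finally, set

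$$\beta_u=\begin{cases}\eta&\text{if }u\text{ is a plant in a strand},\\0&\text{otherwise},\end{cases}\qquad w_u=\beta_ue+\sqrt{1-\beta_u^2}\,y_u,\qquad x_u=\frac{e+w_u}{2}.$$

*Feasibility.* Each $w_u$ is a unit vector, so (C1) holds with $p_u=(1+\beta_u)/2$.

For nodes at positions $t$ and $t'$, the inner product $\langle y_u,y_{u'}\rangle$ equals $K(t-t')$ if they lie in the same strand. Otherwise it equals $K(t)K(t')$. Thus every $\langle w_u,w_{u'}\rangle$ lies in $[0,1]$. If exactly one of the two nodes is a strand plant, one position is a half-integer and the other is an integer. Then $\langle y_u,y_{u'}\rangle\le c$, and (17) gives

$$\langle w_u,w_{u'}\rangle\le1-\eta,\tag{18}$$

with equality when the nodes are adjacent.

For an arc $(i,j)$, we have $4\langle x_j,e-x_i\rangle=1-\beta_i-\langle w_i,w_j\rangle$. This vanishes on strand arcs by the equality case of (18). Interior nodes of strands have no other arcs, so every other arc has $w_i=w_j=f$ and $\beta_i=0$. This proves (C2).

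For signs $\sigma$ and $\sigma'$,

$$\langle e+\sigma w_u,e+\sigma'w_{u'}\rangle=1+\sigma\beta_u+\sigma'\beta_{u'}+\sigma\sigma'\langle w_u,w_{u'}\rangle.$$

For equal signs, this is at least $1-2\eta\ge0$. For opposite signs, it is at least $1-|\beta_u-\beta_{u'}|-\langle w_u,w_{u'}\rangle$. That quantity is clearly nonnegative when $\beta_u=\beta_{u'}$, and is nonnegative by (18) otherwise. Also,

$$\langle e+vg_j,e\pm w_u\rangle\ge1-\eta-v\ge0.$$

The remaining inner products in (C3) equal $p_u$, $1-p_u$, $1$ or $1+v^2$. This proves (C3).

*Value.* The numbers of plants and products are equal, so $B=s\ell\eta/2$. Each strand contributes

$$\frac v2\sum_{t=1}^\ell\langle g_{j_t},\phi_t-K(t)\phi_0\rangle\ge\frac v2\Big(\ell\int_{-1/2}^{1/2}\phi-\int\phi\Big)$$

to the first term of (2), because $K\le1$ and $\phi\ge0$. All other products contribute zero. Together with (17), this gives (16). Q.E.D.

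We use two choices of $\phi$, each defined for $|t|\le\ell/2$.

*Short strands.* Suppose that $2\le\ell\le v^{-2/3}$. Let $\phi(t)=c_0+(v/2)(\ell/2-|t|)$. The second term has squared norm $v^2\ell^3/48\le1$, so some $c_0\ge0$ gives $\int\phi^2=1$. Here $\kappa=v^2\ell/32$, and the difference of integrals in (16) is $v(\ell-1)/8$. Since $\kappa/(2(1-\kappa))\le\kappa$,

$$R(\mathcal G)\ge\frac{s\ell}{n}\cdot\frac{v^2(\ell-2)}{32}.\tag{19}$$

*Long strands.* Suppose that $\ell v^{2/3}\to\infty$. Put $\alpha=(2v)^{2/3}$, and let $\phi$ be the multiple of $\exp(-\alpha|t|)$ with unit norm. Then

$$\kappa=\alpha^2/8,\qquad\int_{-1/2}^{1/2}\phi\sim\sqrt\alpha,\qquad\frac1\ell\int\phi=O\Big(\frac{1}{\ell\sqrt\alpha}\Big)=o(\sqrt\alpha).$$

The bracket in (16) is asymptotic to $v\sqrt\alpha/2-\alpha^2/16=3(v/4)^{4/3}$. Hence

$$R(\mathcal G)\ge(3-o(1))\,\frac{s\ell}{n}\Big(\frac v4\Big)^{4/3}.\tag{20}$$

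**Proof of Theorem 2.**

*(1) The long chain.* For the lower bound, apply (20) with $\ell=\lfloor1/v\rfloor$ and $s=\lfloor n/(\ell+1)\rfloor$.

For the upper bound, fix a configuration, define $y_t$ and $\delta_t$ by (9), and take unitary Fourier transforms on $\mathbb Z_n$. Each $\hat g_h$ is a unit vector. Writing $b_h=\|\hat y_h\|$, we obtain

$$\sum_t\langle g_t,y_t\rangle\le\sum_hb_h,\qquad\sum_hb_h^2=\frac n4,\qquad B\ge\frac14\sum_t\|y_{t+1}-y_t\|^2=\sum_hb_h^2\sin^2\frac{\pi h}{n}.$$

For any $\tau>0$, completing squares gives

$$V\le\frac{n\tau^2}{4}+\sum_h\Big[vb_h-\Big(\tau^2+\sin^2\frac{\pi h}{n}\Big)b_h^2\Big]\le\frac{n\tau^2}{4}+\frac{v^2}{4}\sum_{h=0}^{n-1}\frac{1}{\tau^2+\sin^2(\pi h/n)}.$$

By symmetry and monotonicity, the terms with $h\ne0$ in the last sum total at most

$$n\int_0^1\frac{dx}{\tau^2+\sin^2\pi x}=\frac{n}{\tau\sqrt{1+\tau^2}}\le\frac n\tau.$$

Choose $\tau^3=v^2/2$. Then

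$$R(\mathcal C_2)\le\frac{\tau^2}{4}+\frac{v^2}{4\tau}+\frac{v^2}{4n\tau^2}=3\Big(\frac v4\Big)^{4/3}+O(v^{8/3}).$$

*(2) The optimal value.* Put $\theta=\max\{\sqrt v,\varepsilon\}$. Considering $\varepsilon\ge\sqrt v$ and $\varepsilon<\sqrt v$ separately shows that $v(\theta-\varepsilon)\le v\varepsilon^-+v^2/\theta$. With the parameters (13), Proposition 3 and (14) therefore give $R(\mathcal G_{\ell,r})=O(\varepsilon^-v+v^2/\theta)$.

Conversely, let $\mathcal G$ be any design within the budget. By (12), $R(\mathcal G)\ge\varepsilon^-v/2$. It remains to prove $R(\mathcal G)=\Omega(v^2/\theta)$, so we may assume $R(\mathcal G)\le v^2/\theta$. Then $U(\mathcal G)/v\le v/\theta\le\theta$. For $\ell=\lfloor1/(100\theta)\rfloor\le v^{-1/2}$, Proposition 2 eventually gives $s\ell/n\ge1/2$. Inequality (19) completes the proof. Q.E.D.

**Proof of Theorem 3.** For (i), Theorem 2 gives a constant $M$ with $R(\mathcal G)\le Mv^{3/2}$. Put $\ell=\lceil128Mv^{-1/2}\rceil+2$, which is eventually at most $v^{-2/3}$. By (19), every collection of $s$ disjoint $\ell$-strands satisfies $s\ell/n\le1/4$. Proposition 2, with $\varepsilon=0$, then implies

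$$\frac{24\ell\,U(\mathcal G)}{v}\ge\frac34-\frac2\ell\ge\frac12$$

for small $v$. Hence $U(\mathcal G)\ge v/(48\ell)=\Omega(v^{3/2})$. The upper bounds follow from $U\le W\le R$, and the ratio follows from Theorem 1(i).

For (ii), suppose that $U(\mathcal G)=o(v^{5/3})$ along a subsequence. Along it, choose integers $\ell$ such that $\ell v^{2/3}\to\infty$ and $\ell U(\mathcal G)/v\to0$. Proposition 2 gives $s\ell/n\to1$. By (20) and Theorem 2, $R(\mathcal G)\ge(1-o(1))R(\mathcal C_2)$, a contradiction. Thus $U(\mathcal G)=\Omega(v^{5/3})$, and the ratio diverges by Theorem 1(i). Q.E.D.

**Proof of Theorem 4.** Take a configuration on $\mathcal C_2$ that satisfies (4). The quantities (9) satisfy hypothesis (b) of Lemma 1, with $\sum_t\delta_t=2B$. The derivation of (11) therefore applies with $a=1$. Together with $W\le T$ and Theorem 1(i), this gives $T(\mathcal C_2)\sim W(\mathcal C_2)$.

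Inequality (15) and Theorem 1(ii) give $T^*(\varepsilon)\le(1+o(1))W^*(\varepsilon)$, while Proposition 1 gives $T^*(\varepsilon)\ge W^*(\varepsilon)$. The last assertion follows from $W^*(\varepsilon)\le W(\mathcal G)\le T(\mathcal G)$. Q.E.D.

## Appendix B: Detailed Formulation

Program (31) of Yan et al. has a matrix variable indexed by a constant, the demands, the cut variables $y_j$ and $z_i$, and one slack for each cut variable. In the DNN relaxation, this matrix is positive semidefinite and entrywise nonnegative. Represent it as the Gram matrix of vectors $e$, $d_j$, $y_j$, $z_i$ and the slack vectors. With unit capacities, the constraints translate as follows.

The moment constraints are

$$\|e\|^2=1,\qquad\langle e,d_j\rangle=1,\qquad\langle d_j,d_{j'}\rangle=1+v^2\mathbb 1\{j=j'\}.$$

Equivalently, $e$ and the vectors $g_j=(d_j-e)/v$ are orthonormal.

For a cut vector $y$ with slack vector $y'$, the linear constraint and its square read $\langle e,y+y'\rangle=\|y+y'\|^2=1$. Together they are equivalent to $y'=e-y$.

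Set $x_j=e-y_j$ and $x_i=z_i$. The binary constraints become (C1). The arc constraints $\langle e-y_j,e-z_i\rangle=0$ become (C2), and entrywise nonnegativity becomes (C3).

The objective, which represents negative sales, is

$$-\sum_i\langle e,z_i\rangle-\sum_j\langle d_j,y_j\rangle=V-n.$$

Each step is reversible. The worst-case expected sales reported by the DNN relaxation are therefore exactly $n(1-R(\mathcal G))$.
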